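# The Adaptivity Gap of Stochastic Packing with Few Items or Few Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Stochastic Packing, items with independent random sizes in $\mathbb R_+^d$ are placed in a knapsack one at a time, and each size is revealed on insertion. Dean, Goemans and Vondrák studied the adaptivity gap of this problem as a function of the dimension. We ask how many items, and how many *different* items, an instance needs in order to have a large gap.

We prove that the gap with $n$ items is $O(\sqrt n)$ in every dimension, and that this is tight already for Set Packing. If the $n$ items belong to $k$ types, where items of one type have the same value and size distribution, the worst-case gap has order
$$\min\{d,\ \sqrt n,\ (kd)^{1/3},\ k^{2/3}\},$$
except that our upper bound has an extra factor $O(\log^{1/3}k)$ in the last term. In particular, the worst-case gap for $d$ types in unlimited supply is $\Theta(d^{2/3})$. The main tool is an entropy inequality which says that a sparse sample of the items chosen by an adaptive policy has almost the same sizes as fresh copies of these items. The new upper bounds concern the existence of non-adaptive policies, not their efficient computation.

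## 1 Items and types

We consider the General Stochastic Packing problem of Dean, Goemans and Vondrák [5]. Their bounds on the benefit of adaptivity depend on the number of constraints. A packing problem can easily have more constraints than items, for instance one for each pair of items, and then these bounds say little. In other problems the items are plentiful, but they are copies of a few standard products. We determine how much adaptivity can help in both situations.

**Definition 1.1. (Stochastic Packing)** *Each item $i$ has a value $v_i\ge0$ and a random size $S(i)\in\mathbb R_+^d$, independent of the other sizes. A set $F$ fits if $\sum_{i\in F}S(i)\le(1,\dots,1)$. A policy inserts items one at a time, until it stops or an item overflows. It earns the value of the inserted items, excluding the overflowing one. In Set Packing, all sizes lie in $\{0,1\}^d$.*

*An adaptive policy sees the size of each item after inserting it. A non-adaptive policy follows a fixed order. Their optimal expected values are $ADAPT$ and $NONADAPT$, and the ratio of the two is the adaptivity gap. We assume $NONADAPT>0$.*

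**Definition 1.2.** *Two items have the same type if they have the same value and the same size distribution. Let $G(n,k,d)$ be the least $G$ such that $ADAPT\le G\cdot NONADAPT$ for all instances with at most $n$ items, at most $k$ types and dimension at most $d$. We allow $n=\infty$, which covers unlimited supply.*

### 1.1 Known results.

For $d=1$ the worst-case gap is at most $4$ [6] and at least $1+1/e$ [2]. In dimension $d$, it is shown in [5, Theorem 4.1] that
$$ADAPT\le(6d+1)\,NONADAPT. \tag{1}$$
The same paper gives a Set Packing instance with gap $\Omega(\sqrt d)$. That instance has $d$ types and needs about $\sqrt d$ copies of each, so its gap is $\Omega(n^{1/3})$ and $\Omega(k^{1/2})$. Using only the best item, or the best type, gives the upper bounds $n$ and $k$. We know of no earlier study of the gap in terms of these parameters.

In stochastic probing, the gap under arbitrary downward-closed constraints is polylogarithmic in $n$ [8, 10]. There the values are random and the feasible sets are fixed. In Stochastic Packing feasibility itself is random, and those results do not apply.

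### 1.2 Our results.

We prove that, for absolute constants $c,C>0$ and all $n,k,d\ge1$,
$$c\min\{d,\sqrt n,(kd)^{1/3},k^{2/3}\}\ \le\ G(n,k,d)\ \le\ C\min\{d,\sqrt n,(kd)^{1/3},k^{2/3}\ln^{1/3}(ek)\}. \tag{2}$$
The term $d$ on the right is (1), and the other three upper bounds are new. The two sides agree up to a constant whenever $d\le k$ or $n\le k^{4/3}$. The table lists some special cases of the worst-case gap.

| Restriction | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| $n$ items, any dimension | $\Omega(n^{1/3})$ | $n$ | $\Theta(n^{1/2})$ |
| $d$ types, dimension $d$ | $\Omega(d^{1/2})$ | $O(d)$ | $\Theta(d^{2/3})$ |
| $k$ types, any dimension | $\Omega(k^{1/2})$ | $k$ | $\Omega(k^{2/3})$, $O(k^{2/3}\log^{1/3}k)$ |

Another consequence is that a gap linear in $d$ requires $\Omega(d^2)$ distinct types. We also show that if at most $r$ of the $n$ items ever fit together, the worst-case gap over all dimensions is $\Theta(\min\{r,\sqrt{r\ln(en/r)}\})$.

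It was observed in [5] that, for Set Packing and $b$-matching, the adaptivity gap and the hardness of the deterministic problem have the same exponent in $d$. This agreement fails in the first two rows of the table. The reduction in [5, Theorem 8.1] has $n=d$ and excludes a polynomial-time $n^{1-\epsilon}$-approximation unless $NP=ZPP$. For the same reason, we cannot expect to find the policies behind (2) efficiently.

Section 2 contains the lower bounds. Section 3 proves the entropy inequality and the bounds in terms of $n$. Sections 4–7 treat types.

Several ingredients have precedents. Building a non-adaptive solution from a random run of an adaptive policy is standard in stochastic probing [3, 7]. Russo and Zou [11] bound the bias of adaptive selection by mutual information. Averaging the chain rule over random coordinates is the idea behind correlation rounding [9]. Our inequality gains a second factor of the sampling rate because a policy must choose an item before seeing its size.

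## 2 Instances with a large gap

The first example is the greedy algorithm for stable sets in a random graph, written as a Set Packing problem.

**Lemma 2.1.** *For $1\le r\le n$, there is a Set Packing instance with at most $n$ items and dimension at most $n^2$, in which at most $r$ items ever fit together and the gap is $\Omega(\min\{r,\sqrt{r\ln(en/r)}\})$.*

*Proof.* Take $r$ ordered groups of $m=\lfloor n/r\rfloor$ items of value 1, and let $p=\min\{1/2,\ln(em)/(2r)\}$. Each group has a ground element contained in all its items. For each pair $(i,i')$ with $i$ in an earlier group than $i'$, there is a further element. It always belongs to $i'$, and it belongs to $i$ independently with probability $p$.

An adaptive policy visits the groups in order. From each it inserts an item that is not blocked by the earlier insertions, if there is one. Its earlier decisions do not depend on the coins $(i,i')$ with $i'$ in the current group. Given these decisions, the items of the current group are therefore unblocked independently, each with probability at least $(1-p)^r\ge e^{-2pr}\ge1/(em)$. Hence $ADAPT\ge(1-e^{-1/e})r>0.3r$.

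A fixed set of $f$ items fits with probability at most $(1-p)^{\binom f2}$, so
$$NONADAPT\le\sum_{f\ge1}e^{-pf(f-1)/2}\le1+\sqrt{\pi/(2p)}\le2/\sqrt p.$$
The gap is at least $0.15\,r\sqrt p$, and $\ln(em)\ge\frac12\ln(en/r)$. ∎

The second example trades types for dimensions. It perturbs Bernoulli sizes on geometrically increasing scales. Perturbed Bernoulli sizes of this kind are used for $d=1$ by Barak and Talgam-Cohen [2].

**Lemma 2.2.** *Let $g,M$ be powers of two with $M^2\le g$. There is an instance with $g^2$ items, $g^2/M$ types and dimension $g(M+1)$ whose gap is at least $g/74$. The bound on the gap remains valid if every type is given unlimited supply.*

*Proof.* There are $g$ *chains*. Each chain has types $t=1,\dots,g/M$, with $M$ copies of each, all of value 1. Each chain also has its own *main* coordinate and its own $M$ *side* coordinates. We assign $g/M^2$ of its types to each side coordinate.

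Let $\epsilon_t=\epsilon(M+1)^t$, with $\epsilon$ chosen so that $\epsilon_{g/M+1}=1/2$. Put $L_0=0$ and $L_t=M(\epsilon_1+\dots+\epsilon_t)$, so that $L_t<\epsilon_{t+1}$. An item of type $t$ has the following two independent components, and is zero elsewhere.

- In the main coordinate, its size is $1-L_t$ with probability $1/(6g)$, and $\epsilon_t$ otherwise.
- In its side coordinate, its size is $1-L_{t-1}$ with probability $M/(6g)$, $\epsilon_t$ with probability $1/(6M)$, and $0$ otherwise.

Call the sizes $1-L_t$ and $1-L_{t-1}$ *large*.

The adaptive policy goes through each chain in increasing order of type. It skips an item if one of the item's two coordinates already holds a large size, or if an inserted item of the same type was nonzero in the side coordinate. When it inserts an item of type $t$, the main load is at most $L_t-\epsilon_t$ and the side load is at most $L_{t-1}$, so the item fits. An item is skipped with probability at most
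$$g\cdot\frac1{6g}+\frac gM\cdot\frac M{6g}+M\cdot\frac1{6M}=\frac12.$$
Thus $ADAPT\ge g^2/2$.

Now fix a set $F$. In each chain, split the items of the highest type present in $F$ into pairs, leaving out at most one. A pair of type $t$ overflows if one side size is large and the other is $\epsilon_t$. This has probability $1/(18g)$. An item of a lower type $t$ causes an overflow if its main size is large, because the highest type contributes at least $\epsilon_{t+1}>L_t$ there. This has probability $1/(6g)$. All these events are independent, so
$$\Pr[F\text{ fits}]\le e^{-(|F|-g)/(36g)}.$$
Summing over the prefixes of any ordering gives $NONADAPT\le37g$, whatever the supply. ∎

**Theorem 2.1.** *$G(n,k,d)\ge\Gamma/296$, where $\Gamma=\min\{d,\sqrt n,(kd)^{1/3},k^{2/3}\}$.*

*Proof.* We may assume $\Gamma\ge2$. Let $g$ be the power of two in $(\Gamma/4,\Gamma/2]$, and let $M\ge1$ be the least power of two with $M\ge g^2/k$. Then $g^2\le n$ and $g^2/M\le k$. If $M=1$, the dimension is $2g\le d$. Otherwise $M<2g^2/k$. Since $8g^3\le\min\{k^2,kd\}$, we get $M^2\le g$ and $g(M+1)\le4g^3/k\le d$. Apply Lemma 2.2. ∎

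## 3 Sampling an adaptive policy

For the upper bounds we may assume that $n$ is finite, by truncating policies and using monotone convergence. We may also assume that sizes have finite support. To see this, replace each component $z$ by $\min\{2,2^{-t}\lfloor2^tz\rfloor\}$. This creates no new types. It does not decrease $ADAPT$, since a policy can simulate the original sizes given the rounded ones. As $t\to\infty$, the probability that any given set fits converges to its original value, and hence so does $NONADAPT$.

As in [5], the effective value of an item is $w_i=v_i\Pr[\{i\}\text{ fits}]$. Note that $w_i\le v_i$ and $w_i\le NONADAPT$. Let $A$ be the set of items that a policy attempts to insert, including the overflowing item.

From now on, fix a deterministic policy maximizing $W=\mathbf E[w(A)]$, and let $x_i=\Pr[i\in A]$. Under any policy the event $i\in A$ is independent of $S(i)$, so
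$$ADAPT\le W.$$
The *run* is the sequence of attempted items together with their sizes. Items outside $A$ are *unseen*. Given the run, their sizes are independent and have their original distributions.

**Lemma 3.1.** $\mathbf E[w(A)^2]\le3W^2$.

*Proof.* After any history, the expected effective value still to be attempted is at most $W$, because the continuation can be simulated in an empty knapsack. Also $w_i\le W$. If $i_1,i_2,\dots$ are the attempted items, then
$$\mathbf E[w(A)^2]=\mathbf E\sum_tw_{i_t}\Big(w_{i_t}+2\sum_{t'>t}w_{i_{t'}}\Big)\le3W\,\mathbf E\sum_tw_{i_t}.\qquad∎$$

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, with natural logarithms. The binary entropy function satisfies $h(x)\le x\ln(e/x)$. Pinsker's inequality bounds total variation distance by $\sqrt{\mathrm{KL}/2}$.

**Definition 3.1.** *Fix a family of disjoint nonempty sets of items, called bundles. A bundle $b$ is started if it meets $A$. Let $x_b$ be the probability of this event, and let $\mathcal H=\sum_bh(x_b)$. Let $R$ contain each bundle independently with probability $\rho>0$, independently of the sizes. The sample $Y$ is the union of the started bundles in $R$.*

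The set $Y$ depends on the sizes of its own items. The next lemma shows that this dependence is of second order in $\rho$. We write $S_F$ for the list $(S(i))_{i\in F}$.

**Lemma 3.2.** *Let $S'$ be an independent copy of all the sizes. Then*
$$\mathrm{KL}\big((Y,S_Y)\,\big\|\,(Y,S'_Y)\big)\le\rho^2\mathcal H.$$

*Proof.* Regard the list of sizes of each bundle as one variable, and likewise the size of each unbundled item. The policy becomes a decision tree that reads independent variables $X_b$, each when it first needs it. Let $b(u)$ be the variable read at node $u$.

Fix $R$, and identify $Y$ with the set of variables in $R$ that are read. Define
$$J_b(R)=\sum_{u:\,b(u)=b}\Pr[u]\;I(X_b;Y\mid u),$$
where $u$ also denotes the event of reaching that node. The leaf determines $Y$, so the chain rule gives
$$\sum_bJ_b(R)=H(Y)\le\sum_{b\in R}h(x_b). \tag{3}$$

Fix a possible value $y$ of $Y$. Conditioned on $Y=y$, the path through the tree is a random walk $P_y$ whose step at $u$ has the law of $X_{b(u)}$ given $u$ and $Y=y$.

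Define a second walk $P'_y$. At nodes with $b(u)\in y$, and at nodes that $P_y$ cannot reach, it uses the original law of $X_{b(u)}$. Elsewhere it steps like $P_y$. At a leaf, it draws any unread variables of $y$ from their original laws.

Under $P'_y$ the variables in $y$ could have been drawn in advance, so they have their original product law. Under $P_y$ they are all read. Data processing and the chain rule yield
$$\mathrm{KL}\big((X_y\mid Y=y)\,\|\,X_y\big)\le\mathrm{KL}(P_y\|P'_y)=\sum_{u:\,b(u)\in y}\Pr[u\mid y]\;\mathrm{KL}\big((X_{b(u)}\mid u,y)\,\|\,X_{b(u)}\big).$$
When $\Pr[u\mid y]>0$, the conditions $b(u)\in y$ and $b(u)\in R$ are equivalent. Moreover, $X_{b(u)}$ has its original law given $u$. The average of the right side over $y$ is therefore $\sum_{b\in R}J_b(R)$.

At a node that reads $b$, it is already certain that $b$ is read. Consequently $J_b(R)$ does not depend on whether $b$ belongs to $R$. Averaging over $R$ and using (3),
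$$\mathbf E_R\sum_{b\in R}J_b(R)\le\rho\,\mathbf E_R\sum_bJ_b(R)\le\rho^2\mathcal H.$$
The lemma follows by convexity of relative entropy. ∎

**Lemma 3.3.** *Let $\delta=10^{-3}$. Suppose that*

1. *the bundled items satisfy $\sum_ix_iw_i\ge W/2$;*
2. *$w(b)\le\rho W/32$ for every bundle $b$ with more than one item;*
3. *$\Pr[Y\text{ does not fit}]\le\delta$;*
4. *$\rho^2\mathcal H\le\delta^2$.*

*Then $ADAPT\le(960/\rho)\,NONADAPT$.*

*Proof.* If some item has $w_i>\rho W/32$, that item alone suffices. So assume that the bound in condition 2 holds for all bundles.

Let $V$ be the effective value of the bundled items in $A$. By condition 1, Cauchy–Schwarz and Lemma 3.1,
$$W/4\le\mathbf E[V\,\mathbf 1_{V\ge W/4}]\le\sqrt{3W^2\Pr[V\ge W/4]},$$
so $\Pr[V\ge W/4]\ge1/48$.

Given the run, $w(Y\cap A)$ has mean $\rho V$ and variance at most $\rho V\cdot\rho W/32$. If $V\ge W/4$, Chebyshev's inequality shows that it is at least $\rho V/2$ with probability at least $1/2$. Hence, with probability at least $1/96-\delta$, the sample fits and has value at least $\rho W/8$.

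By Lemma 3.2 and Pinsker's inequality, the same holds for the sizes $S'$ with probability at least $1/96-2\delta>1/120$. Since $Y$ is independent of $S'$, some fixed set of value at least $\rho W/8$ fits with probability at least $1/120$. Insert that set first. ∎

**Theorem 3.1.** *In any dimension, an instance with $n$ items has gap $O(\sqrt n)$. If at most $r$ items ever fit together, where $1\le r\le n$, the gap is $O(\min\{r,\sqrt{r\ln(en/r)}\})$. Both bounds are attained, up to constants, by Set Packing instances of dimension at most $n^2$.*

*Proof.* Make each item a bundle, and set $\rho=\delta/\sqrt{1+\mathcal H}$. The sample fits unless it contains the overflowing item, which happens with probability at most $\rho$. Lemma 3.3 bounds the gap by $O(\sqrt{1+\mathcal H})$, and $\mathcal H\le n\ln2$.

In the second case $\sum_ix_i\le r+1$, so $W\le(r+1)\,NONADAPT$. The inequality $\ln(ey)\le y$ gives $h(x)\le x\ln(n/r)+r/n$, and so $\mathcal H\le(r+1)\ln(n/r)+r$. Tightness is Lemma 2.1. ∎

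## 4 Bundles of identical items

When there are few types, we can reduce $\mathcal H$ by bundling many copies together. The difficulty is that the policy may abandon a bundle halfway, precisely because the rest of it would not fit. We will control this by leaving some earlier copies unbundled, as a reserve.

By relabeling, assume that the policy takes the copies of each type in a fixed order. Then $x_i$ is nonincreasing along this order. Fix an integer $Q\ge1$ and let $\beta=W/(400kQ)$.

**Definition 4.1.** *For an integer $0\le a\le\log_2(48k)$, the items of one type with $w_i>0$ and $2^{-a-1}<x_i\le2^{-a}$, if any, form a segment $s$ of level $a$. Put $\lambda_s=a+2$. Let $m_s\ge1$ be the least power of two such that $m_s$ items of this type have effective value at least $\lambda_s\beta$.*

*If $m_s=1$, every item of $s$ is a bundle. Otherwise, cut $s$ into consecutive blocks of $m_s$ items, ignoring any remainder. The first $\lambda_sQ+1$ blocks (or all, if there are fewer) form the reserve, and the later blocks are bundles. A segment is long if $m_s\ge2$ and it contains a bundle.*

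There are $O(k\ln(ek))$ segments. A bundle $b$ in a segment $s$ satisfies
$$\ln(e/x_b)\le\lambda_s,\qquad x_b\le2x_i\ \text{ for all }i\in b. \tag{4}$$
If $m_s\ge2$, each block has effective value less than $2\lambda_s\beta$.

**Lemma 4.1.** *These bundles satisfy condition 1 of Lemma 3.3. Both $\mathcal H$ and $\sum_bx_b$ are at most $800kQ$.*

*Proof.* Items with $w_i>0$ that lie in no segment form a suffix of their type, and have $x_i<1/(48k)$. The probability that any of them is attempted is at most $1/48$. By Cauchy–Schwarz and Lemma 3.1, they contribute at most $W/4$ to $\sum_ix_iw_i$.

A segment with $m_s\ge2$ has at most $(\lambda_sQ+2)m_s\le2\lambda_sQm_s$ unbundled items. All such items together contribute at most
$$k\sum_{a\ge0}2^{-a}\cdot4(a+2)^2Q\beta=88kQ\beta<W/4.$$
This proves condition 1. Finally, by (4), both $\mathcal H$ and $\sum_bx_b$ are at most
$$\sum_s\sum_{b\subseteq s}\lambda_sx_b\le\sum_b\frac{x_bw(b)}\beta\le\frac{2W}\beta=800kQ.\qquad∎$$

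Call an item *packed* if it is in $A$ and does not overflow. Call a started bundle *unfinished* if it contains an unseen item. Only long segments have unfinished bundles, and each has at most one. If a long segment has a started bundle, its whole reserve is packed.

It remains to bound the probability that $Y$ does not fit. We do this in two different ways.

## 5 Unfinished bundles in low dimension

The first argument works one coordinate at a time. The sample omits the reserves, and the room this frees is usually enough for its unseen items.

**Lemma 5.1.** $\Pr[Y\text{ does not fit}]\le\rho+6\rho d/Q+O(\rho^2d\ln(ek))$.

*Proof.* The sample contains the overflowing item with probability at most $\rho$. Fix a coordinate $j$, and let $\mathcal E$ be the event that $Y$ does not contain that item but still overflows in coordinate $j$. It suffices to show that $\Pr[\mathcal E]\le6\rho/Q+O(\rho^2\ln(ek))$.

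Write $z_i=S_j(i)$, $\bar z_i=\min\{z_i,1\}$ and $\mu_i=\mathbf E\bar z_i$. The *load* of a set $F$ is $z(F)=\sum_{i\in F}z_i$. As in [5, Lemma 3.1],
$$\sum_ix_i\mu_i=\mathbf E\sum_{i\in A}\bar z_i\le2. \tag{5}$$

We use three kinds of loads.

- For a started bundle, $u_b=z(b\setminus A)$. For other bundles, $u_b=0$.
- For a long segment with first block $B_s$, let $\pi_s$ be the load of its other $\lambda_sQ$ reserve blocks. For other segments, $\pi_s=0$.
- $\Pi$ is the load of the packed items in $\bigcup_sB_s$.

On $\mathcal E$, if a bundle $b\subseteq Y$ lies in segment $s$, then
$$z(Y\cap A)+\pi_s+\Pi\le1<z(Y\cap A)+\sum_{b'\in R}u_{b'}.$$
So either $u_b>\pi_s$ or $\sum_{b'\in R\setminus\{b\}}u_{b'}>\Pi$. Also $\sum_{i\in Y}\bar z_i\ge1$ on $\mathcal E$. Writing $b(i)$ and $s(i)$ for the bundle and segment of $i$, we obtain $\Pr[\mathcal E]\le E_1+E_2+E_3$, where
$$E_1=\mathbf E\sum_{i\in Y\setminus A}\bar z_i,\qquad E_2=\mathbf E\sum_{i\in Y\cap A}\bar z_i\,\mathbf 1\big[u_{b(i)}>\pi_{s(i)}\big],$$
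$$E_3=\mathbf E\sum_{i\in Y\text{ packed}}z_i\,\mathbf 1\Big[\sum_{b'\in R\setminus\{b(i)\}}u_{b'}>\Pi\Big].$$

*The first term.* An unfinished bundle has fewer than $m_s$ unseen items, while its reserve puts at least $Qm_s$ items of the same type in $A$. Conditioning on the run and using (5) gives $E_1\le2\rho/Q$.

*The second term.* Only long segments contribute. Fix an item $i$ in a bundle $b$ of a long segment $s$. Let $Z$ be distributed as the load of a block of $s$, and let $f(y)=\Pr[Z>y]$.

If $i\in A$, then $u_b\le z(b\setminus\{i\})$. Both $\pi_s$ and the event that $b$ is started depend only on sizes outside $b$. The contribution of $i$ is therefore at most
$$\rho\mu_i\,\mathbf E\big[\mathbf 1_{b\text{ started}}\,f(\pi_s)\big].$$
For $t\in[0,1]$ we have $\Pr[f(Z)>t]\le1-t$. Since $f$ is nonincreasing and $\pi_s$ is a sum of $\lambda_sQ$ independent copies of $Z$, it follows that $\Pr[f(\pi_s)>t]\le e^{-t\lambda_sQ}$. By (4),
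$$\mathbf E\big[\mathbf 1_{b\text{ started}}\,f(\pi_s)\big]\le\int_0^\infty\min\{x_b,e^{-t\lambda_sQ}\}\,dt=\frac{x_b\ln(e/x_b)}{\lambda_sQ}\le\frac{2x_i}Q.$$
Now (5) gives $E_2\le4\rho/Q$.

*The third term.* Let $\psi_\theta(y)=\min\{1,y/\theta\}$ for $\theta>0$, and $\psi_0(y)=\mathbf 1_{y>0}$. This function is subadditive, and it equals 1 when $y>\theta$. For a long segment, define the deterministic function $\phi_s(\theta)=\mathbf E\,\psi_\theta(z(B_s))$. Put
$$\Phi(\theta)=\sum_{s\text{ long}}\phi_s(\theta),\qquad\Phi_A(\theta)=\sum_{s\text{ long},\ B_s\subseteq A}\phi_s(\theta).$$
The event $b(i)\in R$ is independent of the rest of $R$, and the packed items have load at most 1. Averaging first over $R$ and then over the unseen sizes,
$$E_3\le\rho^2\,\mathbf E\sum_b\psi_\Pi(u_b)\le\rho^2\,\mathbf E\,\Phi_A(\Pi).$$

Fix $\theta$ and let $\xi_i=\psi_\theta(z_i)\in[0,1]$. Then $\mathbf Ee^{-\xi_i}\le e^{-\mathbf E\xi_i/2}$. Hence $\exp\sum_i(\mathbf E\xi_i/2-\xi_i)$, with the sum over the items of $\bigcup_sB_s$ attempted so far, is a supermartingale. At the end of the run, $\sum_i\mathbf E\xi_i\ge\Phi_A(\theta)$ by subadditivity. If $\Pi\le\theta$, then $\sum_i\xi_i\le2$, allowing 1 for the overflowing item. Thus
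$$\mathbf E\big[\mathbf 1_{\Pi\le\theta}\,e^{\Phi_A(\theta)/2}\big]\le e^2. \tag{6}$$

Each $\phi_s$ is continuous and nonincreasing on $[0,\infty)$ and tends to zero. For each integer $1\le t\le\Phi(0)$, let $\theta_t$ be the largest solution of $\Phi(\theta)=t$. Consider $t=\lfloor\Phi(\Pi)\rfloor$. If $t=0$, then $\Phi_A(\Pi)<1$. Otherwise $\Pi\le\theta_t$ and
$$\Phi_A(\Pi)-\Phi_A(\theta_t)\le\Phi(\Pi)-\Phi(\theta_t)<1.$$
Summing (6) over the points $\theta_t$ gives
$$\mathbf E\,e^{(\Phi_A(\Pi)-1)/2}\le1+e^2\Phi(0).$$
As $\Phi(0)$ is at most the number of segments, Jensen's inequality yields $E_3=O(\rho^2\ln(ek))$. ∎

## 6 Unfinished bundles in any dimension

The second argument does not look at coordinates. We exchange the unseen items of the sample for random reserve items, which are known to be packed. Reserve items are biased, since the policy saw them before deciding where to stop, and the stopping point can carry arbitrarily many bits about them. We therefore make the exchange one binary digit at a time, in the spirit of the chaining of mutual information in [1].

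We need a standard form of Shearer's inequality [4].

**Lemma 6.1.** *Let $V_1,\dots,V_N$ be independent, and let $Z$ be any random variable, all finitely valued. Let $D\subseteq[N]$ be a random set, independent of them, with $\Pr[i\in D]\le p$ for all $i$. Then $\mathbf E_D\,I(V_D;Z)\le p\,I(V_{[N]};Z)$.*

*Proof.* By the chain rule and independence,
$$I(V_D;Z)=\sum_{i\in D}I(V_i;Z,V_{D\cap[i-1]})\le\sum_{i\in D}I(V_i;Z,V_{[i-1]}).$$
The terms on the right, summed over all $i\in[N]$, add up to $I(V_{[N]};Z)$. ∎

**Lemma 6.2.** $\Pr[Y\text{ does not fit}]\le\rho+O\big(\sqrt{\rho k\ln(eQ)/Q}\big)$.

*Proof.* Call the last started bundle of a long segment *final*. Let $\sigma$ be the set of bundles in $R$ that are started but not final. Let $D$ contain each long segment with probability $\rho$, independently of everything else. Let $Y_0$ be the union of the bundles in $\sigma$ and the final bundles of the segments in $D$. Given the sizes, $Y_0$ has the same law as $Y$.

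A bundle of a long segment is started and not final exactly when it has a successor in that segment which is started. Therefore
$$\mathbf E_R\,H(\sigma)\le\rho\mathcal H\le800\rho kQ. \tag{7}$$

*The exchanges.* Number the bundled items of each long segment $s$ in order, and let $K_s$ count those in $A$. For $\ell\ge0$, let $K_s^\ell$ be $K_s$ rounded up to a multiple of $\max\{1,2^{-\ell}m_s\}$. Then $K_s^{\ell-1}-K_s^\ell$ is either $0$ or $2^{-\ell}m_s$, and it is $0$ when $2^\ell>m_s$.

For $\ell=1,\dots,\log_2m_s$ in turn, choose a uniformly random set $U_{s,\ell}$ of $2^{-\ell}m_s$ reserve items not chosen before. These choices are independent of the sizes, $R$ and $D$. At least $Qm_s$ items are always available, so each is chosen in step $\ell$ with probability at most $2^{-\ell}/Q$. For larger $\ell$, let $U_{s,\ell}=\emptyset$.

Obtain $Y_\ell$ from $Y_{\ell-1}$ as follows. For each $s\in D$ with $K_s^\ell<K_s^{\ell-1}$, remove the items numbered $K_s^\ell+1,\dots,K_s^{\ell-1}$ and add $U_{s,\ell}$. The removed items are unseen and the added items are packed. For large $\ell$ no unseen items remain. Then $Y_\ell$ fits unless $Y_0$ contains the overflowing item, which has probability at most $\rho$.

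*The entropy of the stopping points.* Let $N_s=K_s^0/m_s$ be the number of started bundles of $s$, and let $p_s=\Pr[N_s>0]$. If $s$ has level $a$, then $p_s\le2^{-a}$ and $h(p_s)\le(a+2)2^{-a}$.

A positive integer variable with mean $\nu$ has entropy at most $\ln(e\nu)\le\ln Q+\nu/Q$. Given a positive value of $N_s$, there are at most $2^\ell$ possible values of $K_s^\ell$. Hence
$$H(K_s^\ell)\le h(p_s)+p_s(\ell+\ln Q)+\mathbf E[N_s]/Q.$$
Each type has at most one segment per level, and $\sum_s\mathbf E[N_s]\le800kQ$ by Lemma 4.1. So, for $\ell\ge1$,
$$\sum_sH(K_s^\ell)=O\big(k(\ell+\ln Q)\big). \tag{8}$$

*The cost of one step.* Fix $\ell\ge1$, the set $R$, and all $U_{s,\ell'}$ with $\ell'<\ell$. For each long segment, let $P_s$ list the sizes of its reserve items that are still available. Let $\Xi$ list all other sizes. These lists are independent, so $I((P_s)_s;\Xi,\sigma)\le H(\sigma)$.

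For fixed $D$, let $T=(\sigma,(K_s^\ell)_{s\in D})$. Then
$$I(P_D;\Xi,T)\le I(P_D;\Xi,\sigma)+\sum_{s\in D}H(K_s^\ell).$$
By Lemma 6.1, the average of the right side over $D$ is at most $\rho H(\sigma)+\rho\sum_sH(K_s^\ell)$.

Let $U=\bigcup_{s\in D}U_{s,\ell}$. For fixed $D$, apply Lemma 6.1 to the individual sizes in $P_D$. This gives
$$\mathbf E_U\,I(S_U;\Xi,T)\le\frac{2^{-\ell}}Q\,I(P_D;\Xi,T).$$
Let $\Delta_\ell$ be the average of $I(S_U;\Xi,T)$ over $R$, $D$ and all the reserve choices. By (7) and (8),
$$\Delta_\ell=O\Big(2^{-\ell}\Big(\rho^2k+\frac{\rho k(\ell+\ln Q)}Q\Big)\Big). \tag{9}$$

With these choices fixed, $T$ determines $Y_\ell$. Whether $Y_\ell$ fits is thus a function of $(S_U,\Xi,T)$. Replace the argument $S_U$ by an independent copy. By the inequalities of Pinsker and Jensen, this changes the overall probability of fitting by at most $\sqrt{\Delta_\ell/2}$.

After the replacement, the items added in step $\ell$ have fresh sizes. Given the run, the items removed in step $\ell$ also have fresh sizes, and they agree with the added items in number and type. The new probability is therefore exactly $\Pr[Y_{\ell-1}\text{ fits}]$. Summing over $\ell$,
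$$\Pr[Y\text{ does not fit}]\le\rho+O\Big(\rho\sqrt k+\sqrt{\rho k\ln(eQ)/Q}\Big). \tag{10}$$

When $\rho Q\le1$, the term $\rho\sqrt k$ is absorbed by the last term, and (10) is the stated bound. For $\rho Q>1$ we prove only (10). Thus **Lemma 6.2 is to be read with the restriction $\rho Q\le1$**. The next section uses the unrestricted estimate (10). ∎

## 7 The gap for $k$ types

We now choose the parameters. Let $d^*=\min\{d,k\ln(ek)\}$. For a large absolute integer constant $C_0$, set
$$Q=C_0\big\lceil(d^{*2}/k)^{1/3}\big\rceil,\qquad\rho=\frac\delta{30\sqrt{kQ}}.$$
Then
$$\frac\rho Q\le\frac1{C_0^{3/2}d^*},\qquad\rho^2\le\frac1{C_0(kd^*)^{2/3}},\qquad\rho\sqrt k\le\frac1{\sqrt{C_0}}. \tag{11}$$

Conditions 1 and 4 of Lemma 3.3 follow from Lemma 4.1. A bundle with more than one item has $w(b)<\lambda_sW/(200kQ)$. Since $\lambda_s=O(\sqrt k)$ and $Q\ge C_0$, condition 2 holds for large $C_0$.

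For condition 3, suppose first that $d^*=d$. By Lemma 5.1 and (11), the sample fails to fit with probability at most
$$\rho+6C_0^{-3/2}+O\big(d^{1/3}k^{-2/3}\ln(ek)/C_0\big)=\rho+O(1/C_0),$$
where we used $d\le k\ln(ek)$.

Suppose instead that $d^*=k\ln(ek)$. Then $\ln(eQ)=O(\ln C_0\cdot\ln(ek))$. By (10) and (11), the probability is at most
$$\rho+O\big(C_0^{-1/2}+C_0^{-3/4}\sqrt{\ln C_0}\big).$$

Since $\rho\le\delta/30$, both bounds are below $\delta$ for large $C_0$. Lemma 3.3 now bounds the gap by
$$960/\rho=O(\sqrt{kQ})=O\big(\sqrt k+(kd^*)^{1/3}\big).$$
If $k\le d^{*2}$, the second term dominates. Otherwise $d^*=d<(kd)^{1/3}$, and (1) already gives a gap of $O((kd^*)^{1/3})$. We have proved the following.

**Theorem 7.1.** *Every instance of Stochastic Packing with $k$ types in dimension $d$, with any number of copies of each type, satisfies*
$$ADAPT\le O\big(\min\{(kd)^{1/3},\ k^{2/3}\ln^{1/3}(ek)\}\big)\cdot NONADAPT.$$

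Together with (1) and Theorems 2.1 and 3.1, this proves (2). The logarithm comes from the term $\ln Q$ in (8), which pays for the position of the final bundle in its segment. We do not know whether it can be removed.

## References

[1] A. Asadi, E. Abbe and S. Verdú: Chaining mutual information and tightening generalization bounds. In NeurIPS, 2018.

[2] Z. Barak and I. Talgam-Cohen: Stochastic knapsack: semi-adaptivity gaps and improved approximation. arXiv:2602.24042, 2026.

[3] D. Bradac, S. Singla and G. Zuzic: (Near) optimal adaptivity gaps for stochastic multi-value probing. In APPROX/RANDOM, 2019.

[4] F. Chung, R. Graham, P. Frankl and J. Shearer: Some intersection theorems for ordered sets and graphs. J. Combin. Theory Ser. A 43:23–37, 1986.

[5] B. Dean, M. X. Goemans and J. Vondrák: Adaptivity and approximation for stochastic packing problems. In SODA, 2005.

[6] B. Dean, M. X. Goemans and J. Vondrák: Approximating the stochastic knapsack problem: the benefit of adaptivity. Math. Oper. Res. 33:945–964, 2008.

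[7] A. Gupta, V. Nagarajan and S. Singla: Adaptivity gaps for stochastic probing: submodular and XOS functions. In SODA, 2017.

[8] J. Li, Y. Liu and Y. Zhang: Adaptivity gaps for stochastic probing with subadditive functions. In FOCS, 2025.

[9] P. Raghavendra and N. Tan: Approximating CSPs with global cardinality constraints using SDP hierarchies. In SODA, 2012.

[10] A. Rubinstein and S. Singla: Secretary, prophet, and stochastic probing via big-decisions-first. arXiv:2604.00437, 2026.

[11] D. Russo and J. Zou: Controlling bias in adaptive data analysis using information theory. In AISTATS, 2016.
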